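# The Optimal Error of Least Squares Optimization with Refreshed Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a least-squares problem in $d$ variables can be solved when each iteration supplies one gradient and one fresh Gaussian sketch with $m$ rows. For all $m\ge d$ and $T\le d/2$, the smallest worst-case expected relative error that any algorithm can reach in $T$ iterations is, up to universal constant factors,
$$\binom dT\,m^{-T}\,T^{-d/(3m)} .$$
For $T\le\sqrt d$, this improves on the error $(d/m)^T$ of the iterative Hessian sketch by a factor of order $T!\,T^{d/(3m)}$. An explicit method attains the bound. The lower bound makes no span or linearity assumption, and on sufficiently tall problems it holds for arbitrary, adaptively chosen embeddings. We also find the exact optimum within the class of preconditioned first-order methods, a question left open by Lacotte and Pilanci.

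These results come from a theorem for general schedules of sketch sizes. For a single fixed sketch, it gives the optimal rate $d/(m+d/3+O(d^2/m))$. The familiar rate $d/m$ is therefore not optimal in either setting.

## 1 Least-Squares, Sketches and Gradients

Let $A\in\mathbb R^{n\times d}$ have full column rank and let $b\in\mathbb R^n$. We seek the minimizer $x^*$ of
$$f(x)=\tfrac12\|Ax-b\|^2 ,$$
starting, without loss of generality, from $x_0=0$. Given sketching matrices $S_t\in\mathbb R^{m\times n}$, the iterative Hessian sketch and its heavy-ball and conjugate gradient variants all satisfy
$$x_t\in\operatorname{span}\big\{(A^\top S_s^\top S_sA)^{-1}\nabla f(x_{s-1}) : 1\le s\le t\big\}. \tag{1}$$

Lacotte and Pilanci [10] found a coincidence for Gaussian sketches. A fixed sketch with momentum and refreshed sketches without momentum both converge at rate $d/m$, and adding momentum to the second method gains nothing. This suggests that $d/m$ might be a barrier, and that the rows discarded or added by refreshing do not matter. We test this by computing the best error over all algorithms.

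### 1.1 Different types of sketching schedules

A *sketched row* is a vector $A^\top s$ with $s\sim\mathcal N(0,I_n)$, drawn independently each time. A *schedule* is a sequence of integers $d\le M_1\le\dots\le M_T$, where $M_t$ is the number of rows drawn up to iteration $t$. A fixed sketch has $M_t=m$, and refreshed sketches have $M_t=tm$.

A *method* chooses $x_t$ as an arbitrary measurable, possibly randomized, function of the first $M_t$ sketched rows and of $\nabla f(x_0),\dots,\nabla f(x_{t-1})$. The optimal error is
$$\mathcal E^*=\inf_{\text{methods}}\ \sup_{A,b:\ x^*\neq0}\ \frac{\mathbb E\|A(x_T-x^*)\|^2}{\|A(x_0-x^*)\|^2}.$$

### 1.2 Notations and assumptions

We write $H=A^\top A$ and $g=A^\top b=-\nabla f(0)$. Cholesky factors are upper triangular with positive diagonal, and $H=\Theta^\top\Theta$. The symbol $\circ$ denotes the entrywise product. We use the diagonal matrices
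$$K=\operatorname{diag}(1,2,\dots,d-1,d+1),\qquad J=\operatorname{diag}(j/d)_{j\le d},\qquad \omega=(I-J)^2 .$$
The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are universal. We fix a sufficiently large universal integer $C_0$. Arithmetic is exact.

## 2 Prior work and Our Contributions

Sketched preconditioners go back to Rokhlin and Tygert [16]. The iterative Hessian sketch is due to Pilanci and Wainwright [15], and its momentum version was studied in [14, 10]. For a fixed Gaussian sketch, the error $(d/m)^T$ is asymptotically optimal within the class (1) [11]. For refreshed sketches, the optimal method and its rate are listed as open in Section 1.4 of the revised version of [10], and as unknown in Table 1 of [11].

The closest upper bound is that of Na, Dereziński and Mahoney [13]. They showed that averaging stochastic Hessians gives superlinear convergence, with squared error of the form $(\gamma\log T/T)^T$ for a noise parameter $\gamma$. We are not aware of a lower bound for that setting. Lower bounds for adaptive matrix-vector algorithms without a sketch appear in [1, 2]. Sharp bounds for sketch-and-solve, which uses no gradients, appear in [4].

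We borrow several ideas.

- Rescaling a Cholesky factor is the device of James and Stein for covariance estimation [8].
- The reduction to an invariant prior is the Hunt–Stein argument [9].
- Our integration by parts is a conditional version of the Stein–Haff identity [6].
- Conditioning a Wishart law on adaptive queries is used in [1], and on general affine slices in [3].
- The secant correction in our algorithm is a block quasi-Newton update [17]. Bayesian readings of such updates are given in [7].

### 2.1 Our contributions

1. We give matching upper and lower bounds on $\mathcal E^*$ for every schedule, with an explicit algorithm (Theorem 1). The bounds are non-asymptotic.
2. We show that no other embedding, even an adaptive one, beats the lower bound as $n\to\infty$ (Theorem 2).
3. For refreshed sketches, we determine the optimal error itself, and not only its logarithm, up to a universal constant (Corollary 1). We also solve the problem exactly within the class (1) (Theorem 3).
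4. For a fixed sketch, we determine the optimal rate to second order in $d/m$ (Corollary 2).

## 3 Arbitrary Schedules – the Optimal Error

The method below keeps all sketched rows, and corrects their Gram matrix in the directions where the gradients have revealed $H$. It then rescales the rows of the Cholesky factor. Unlike the methods (1), it depends on the order of the coordinates.

**Algorithm 1: Accumulated and Rescaled Sketches.**

**Input:** A schedule $M_1,\dots,M_T$.

Compute $g$ and rotate the coordinates so that $g$ is a positive multiple of $e_d$. Let $V$ and $Y$ be matrices with no columns. For $t=1,\dots,T$:

1. Set $M=M_t$. Let $W$ be the sum of the outer products of the first $M$ sketched rows. If $M<C_0d$, set $x_t=0$ and skip steps 2–5.
2. Let $k$ be the number of columns of $V$, and set
$$\Pi=I-V(V^\top Y)^{-1}Y^\top,\qquad z=V(V^\top Y)^{-1}V^\top g,\qquad D=(M+2k)I-2K .$$
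3. Compute the Cholesky factorization $R^\top R$ of
$$\widehat H=M^{-1}\Pi^\top W\Pi+Y(V^\top Y)^{-1}Y^\top .$$
4. Set $x_t=z+M^{-1}\Pi R^{-1}DR^{-\top}\Pi^\top g$.
5. If $t<T$, append $x_t$ to $V$ and $Hx_t=\nabla f(x_t)+g$ to $Y$.

Return $x_T$. If $\Pi^\top g=0$ at some stage, then $z=x^*$ and the algorithm returns $z$.

Besides the sketch and the gradient, an iteration with $m$ new rows costs $O(md^2+d^3)$ operations.

**Theorem 1.** *Let $1\le T\le d/2$. For a schedule $M_1,\dots,M_T$, define*
$$\Psi=\frac{d-1}{M_1}\prod_{t=2}^T\frac{d-t}{M_t+d/3},\qquad \eta_t=\frac{d^2}{M_t^2}+\frac t{M_t}+\frac1d .$$
*Then*
$$\Psi\,e^{-C\sum_t\eta_t}\ \le\ \mathcal E^*\ \le\ \Psi\,e^{C\sum_t\eta_t}.$$
*Algorithm 1 satisfies the upper bound for every pair $(A,b)$.*

*Proof.* See Section 6.2.

Now consider a stronger model. The method knows $b$. It may compute $A^\top y$ for arbitrary, adaptively chosen $y\in\mathbb R^n$, up to $M_t$ times in total before choosing $x_t$. It also receives $Ax_t$ together with each gradient. This covers Haar, Hadamard and sparse embeddings, as well as sketches of $b$. Let $\mathcal E_n^*$ be the optimal error in this model over problems with $n$ rows.

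**Theorem 2.** *In the setting of Theorem 1, $\ \liminf_{n\to\infty}\mathcal E^*_n\ge\Psi\,e^{-C\sum_t\eta_t}$.*

*Proof.* See Section 6.3.

## 4 Refreshed Sketching Matrices – a Factorial Law

**Corollary 1.** *With refreshed sketches of size $m\ge d$, and for $1\le T\le d/2$,*
$$\mathcal E^*=\binom dT\,m^{-T}\,T^{-d/(3m)}\;e^{O(d/m+T/d)} .$$
*In particular, if $T\le\sqrt d$ and $\rho=d/m$, then $\mathcal E^*\asymp\rho^T/(T!\,T^{\rho/3})$.*

*Proof.* For $M_t=tm$ we have $\sum_t\eta_t=O(\rho^2+T/d)$ and
$$\Psi=\binom{d-1}Tm^{-T}\prod_{t=2}^T\Big(1+\frac\rho{3t}\Big)^{-1}.$$
The product equals $T^{-\rho/3}e^{O(\rho)}$, and $\binom{d-1}T=(1-T/d)\binom dT$. ∎

A refreshed sketch provides an unbiased stochastic Hessian. Corollary 1 thus shows that, on these horizons, the factor $T^{-T}$ in the Hessian averaging rate of [13] cannot be improved by any algorithm.

The methods (1) cannot converge this fast, even if their coefficients are chosen with knowledge of $x^*$.

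**Theorem 3.** *Let $m\ge d>T$. Suppose that the iterates satisfy (1), where each $S_t$ is Gaussian and independent of the earlier sketches and iterates. Then, for every $(A,b)$,*
$$\mathbb E\|A(x_T-x^*)\|^2\ \ge\ \prod_{t=1}^T\frac{d-t}{m+2-t}\ \|A(x_0-x^*)\|^2 .$$
*Equality holds for the generalized conjugate gradient method, which minimizes $f$ over the span (1) at every step.*

*Proof.* See Section 6.4.

## 5 Fixed Sketching Matrix and Comparison of Convergence Rates

**Corollary 2.** *Let $M_t=m$. Let $d\to\infty$ with $d/m\to\rho\in(0,1]$, and then let $T\to\infty$. Every limit point of $(\mathcal E^*)^{1/T}$ has the form*
$$\frac{\rho}{1+\rho/3}\,e^{O(\rho^2)} .$$
*This is strictly less than $\rho$ when $\rho$ is below a universal constant.*

*Proof.* In Theorem 1, $\eta_t\to\rho^2$ for each fixed $t$. ∎

**Table 1.** Optimal error after $T$ iterations, as $d\to\infty$ with $d/m\to\rho$.

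| | Fixed sketch | Refreshed sketches |
|---|---|---|
| Methods of the form (1) | $\rho^T$ [11] | $\rho^T$ (Theorem 3) |
| All methods | $\asymp\big(\frac{\rho}{1+\rho/3}e^{O(\rho^2)}\big)^T$ | $\asymp\rho^T/(T!\,T^{\rho/3})$ |

At equal sketch size per iteration, refreshing wins by a factorial. At equal total number of rows, drawing them all at the start can only help. Our results therefore do not conflict with the preference of [10] for a fixed sketch on grounds of arithmetic cost. We have not determined the $O(\rho^2)$ term in Corollary 2.

## 6 Proofs of Main Results

We assume $M_1\ge C_0d$ until the end of Section 6.2.

### 6.1 A least favorable instance

Let $\mathcal T$ be the group of upper triangular matrices with positive diagonal. Its left Haar measure is
$$d\mu=\prod_i\Theta_{ii}^{-(d-i+1)}\,d\Theta .$$
By *instance $\Theta$* we mean a pair $(A,b)$ with $H=\Theta^\top\Theta$ and $g=e_d$. Its sketched rows are the rows of $X\Theta$, where $X$ is an $M_T\times d$ standard Gaussian matrix.

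Let $r_t$ be the component of $\Theta x^*$ orthogonal to $\Theta x_1,\dots,\Theta x_t$. Then $r_0=e_d/\Theta_{dd}$, and
$$\ell=\|r_T\|^2/\|r_0\|^2\in[0,1]$$
is a lower bound on the relative error of $x_T$.

Let $B\in\mathcal T$ be the Cholesky factor of the Gram matrix of the first $M_1$ rows of $X$. For $R_0\in\mathcal T$, the *canonical instance* is the random instance $\Theta=B^{-1}R_0$, sketched with the same $X$.

**Lemma 1.**

*(a) There are probability densities $\pi_j$ on $\mathcal T$ with the following property. The mean of $\ell$ when $\Theta\sim\pi_j$ is independent of $X$, and the mean of $\ell$ on the canonical instance with independent $R_0\sim\pi_j$, differ by $o(1)$ as $j\to\infty$, uniformly over methods.*

*(b) The expected relative error of Algorithm 1 on any pair $(A,b)$ equals its expected relative error on any canonical instance.*

*(c) Let $\mathbb P$ be the law of the canonical instance, reweighted by $\Theta_{dd}^2$ and normalized. Let $\mathcal F_t$ be the information available when $x_t$ is chosen, including the method's random seed. Let $V=[x_1,\dots,x_{t-1}]$ have full rank, and let $Y=HV$. For almost every $R_0$, the law of $H$ given $\mathcal F_t$ has Lebesgue density proportional to*
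$$\prod_i\Theta_{ii}^{-(M_t+2d+2-2K_{ii})}\ \exp\big(-\tfrac12\operatorname{tr}H^{-1}W\big) \tag{2}$$
*on the slice $\{H\succ0: HV=Y\}$. Here $W$ is formed from the first $M_t$ rows.*

*Proof.* (a) The group $\mathcal T$ is solvable, hence amenable. By Reiter's condition [5], there are densities $\pi_j$ whose left translates by any fixed element of $\mathcal T$ are at total variation distance $o(1)$ from $\pi_j$. Let $\Theta\sim\pi_j$ be independent of $X$. By dominated convergence, the law of $(X,B\Theta)$ is at total variation distance $o(1)$ from that of $(X,R_0)$. Since $\ell$ is bounded, the claim follows.

(b) The algorithm is homogeneous in $g$, so after the initial rotation we may take $g=e_d$. Fix $X$ and pass from instance $I$ to instance $\Theta$. By induction on $t$, the quantities $\Pi,\widehat H,R,x_t$ become
$$\Theta^{-1}\Pi\Theta,\qquad \Theta^\top\widehat H\Theta,\qquad R\Theta,\qquad \Theta_{dd}^{-1}\Theta^{-1}x_t .$$
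The relative error is therefore a function of $X$ alone.

(c) Give $\Theta$ the $\sigma$-finite law $\mu$, independently of $X$. By left invariance, $B\Theta$ also has law $\mu$ and is independent of $X$. Conditioning on $B\Theta=R_0$ thus produces the canonical instance.

The matrix $B\Theta$ is a function of the first $M_1$ sketched rows. Hence, for almost every $R_0$, the posterior given $M_t$ rows is given by Bayes' formula with prior $\mu$ and likelihood
$$\prod_i\Theta_{ii}^{-M_t}\exp\big(-\tfrac12\operatorname{tr}H^{-1}W\big).$$
The Jacobian $dH=2^d\prod_i\Theta_{ii}^{d-i+1}d\Theta$ and the weight $\Theta_{dd}^2$ give (2). The weight is integrable because $B_{dd}^2\sim\chi^2_{M_1-d+1}$.

Finally, given the rows, the seed and the earlier gradients, each gradient is an affine function of $H$. Conditioning on the gradients one at a time restricts the density to the slice. ∎

Since $\|r_0\|^{-2}=\Theta_{dd}^2$, the expected relative error on the canonical instance equals
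$$\mathbb E_{\mathbb P}\|\Theta(x_T-x^*)\|^2\big/\,\mathbb E_{\mathbb P}\|r_0\|^2 .$$
Likewise, the mean of $\ell$ equals $\mathbb E_{\mathbb P}\|r_T\|^2/\mathbb E_{\mathbb P}\|r_0\|^2$.

### 6.2 Arbitrary Schedules – Proof of Theorem 1

We may assume that the iterates are linearly independent. For the lower bound, a dependent iterate can be replaced by an independent one, which loses no information and cannot increase $\ell$. For Algorithm 1, independence holds until $x^*$ is found, because $D\succ0$ gives $g^\top\Pi x_t>0$.

Set $\delta_t=d/M_t$ and $\delta_{T+1}=0$, and define
$$\Phi_t=\mathbb E_{\mathbb P}\langle r_t,(I-\delta_{t+1}\omega)r_t\rangle .$$

**Lemma 2.** *For every method and $1\le t\le T$,*
$$\Phi_t\ \ge\ e^{-C\eta_t}\,\frac{d-t}{M_t}\Big(1-\frac{\delta_{t+1}}3\Big)\Phi_{t-1}.$$
*For Algorithm 1, the reverse inequality holds with $e^{C\eta_t}$ in place of $e^{-C\eta_t}$, and*
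$$\mathbb E_{\mathbb P}\|\Theta(x_t-x^*)\|^2\le e^{C\eta_t}\,\frac{d-t}{M_t}\,\Phi_{t-1}.$$

*Proof.* See Section 7.2.

We have $\Phi_0=\mathbb E_{\mathbb P}\|r_0\|^2$ because $\omega e_d=0$, and $\Phi_T=\mathbb E_{\mathbb P}\|r_T\|^2$. Also,
$$\frac{1-\delta_t/3}{M_t}=\frac{e^{O(\delta_t^2)}}{M_t+d/3}.$$
Multiplying the inequalities of Lemma 2 gives both bounds on the canonical instance. Lemma 1(a) transfers the lower bound to the worst case, and Lemma 1(b) transfers the upper bound to every instance.

It remains to treat schedules in which $t_0\ge1$ iterations have $M_t<C_0d$. Then $\sum_t\eta_t\ge t_0/C_0^2$, so factors $e^{O(t_0)}$ can be absorbed.

For the lower bound, replace each $M_t$ by $\max(M_t,C_0d)$. This only helps the method, does not increase $\eta_t$, and changes $\Psi$ by a factor $e^{O(t_0)}$.

For the upper bound, Algorithm 1 runs on the schedule $M_{t_0+1},\dots,M_T$. Passing to this schedule deletes from $\Psi$ exactly $t_0$ numerators and $t_0$ denominators, each of order $d$. It changes at most one other denominator, by a bounded factor. ∎

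### 6.3 Adaptive Embeddings – Proof of Theorem 2

As above, we may assume $M_1\ge C_0d$. Fix $j$ and draw $\Theta\sim\pi_j$. Let $[Q,q_0]$ be a uniformly random $n\times(d+1)$ matrix with orthonormal columns, and set
$$A=Q\Theta,\qquad b=\Theta_{dd}^{-1}Qe_d+(n^2-\Theta_{dd}^{-2})^{1/2}q_0 .$$
This is defined with probability $1-o(1)$ as $n\to\infty$. It gives $A^\top b=e_d$ and $\|b\|=n$. We simulate any method of the stronger model by a method of Section 1.1, with total variation error $o(1)$.

The simulator draws $b$ uniformly on the sphere of radius $n$. Let $\mathcal Z$ be the span of $b$, the vectors $y$ queried so far, and the vectors $Ax_s$ received so far. The restriction of $A^\top$ to $\mathcal Z$ is known, since $A^\top Ax_s=\nabla f(x_s)+g$. Given $\Theta$ and the history, the law of $A$ is invariant under the rotations that fix $\mathcal Z$ pointwise.

*Products with $A$.* The component of $Ax_t$ in $\mathcal Z$ is known. Its component in $\mathcal Z^\perp$ has uniform direction, and its length is determined by $x_t^\top Hx_t$. One gradient therefore simulates $Ax_t$ exactly.

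*Products with $A^\top$.* We may assume that each new $y$ is a unit vector orthogonal to $\mathcal Z$. Then $A^\top y$ has the law of $G^{1/2}\theta$, where $G=A^\top P_{\mathcal Z^\perp}A$ and $\theta$ consists of $d$ coordinates of a uniform unit vector in dimension $n-\dim\mathcal Z$.

In particular, $\mathbb E\|Q^\top y\|^2\le d/(n-\dim\mathcal Z)$. So the span of $b$ and the queried vectors $y$ is asymptotically orthogonal to the range of $A$. Let $\Pi$ be the $H$-orthogonal projector onto the complement of the earlier iterates. It follows that
$$(1-o_P(1))\,\Pi^\top H\Pi\preceq G\preceq\Pi^\top H\Pi .$$
Thus the conditional law of $\sqrt n\,A^\top y$ is at total variation distance $o_P(1)$ from $\mathcal N(0,\Pi^\top H\Pi)$. This is the law of $\Pi^\top$ applied to a fresh sketched row, which the simulator uses as its answer.

The number of steps does not depend on $n$, and the errors are uniform over methods. Since $\ell\le1$, the means of $\ell$ for the method and its simulator differ by $o(1)$. We apply Lemmas 1(a) and 2 to the simulator, let $n\to\infty$, and then let $j\to\infty$. ∎

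### 6.4 The Class (1) – Proof of Theorem 3

Change variables so that $H=I$. Let $\mathcal K$ be the span of the first $t-1$ directions, which has dimension $t-1$ almost surely. Let $r$ be the component of $x^*$ orthogonal to $\mathcal K$, and put $\Delta=x^*-x_{t-1}$. Then $\Delta-r\in\mathcal K$.

By the block structure of the Wishart law [12, Section 3.2], the new direction is proportional to $\chi\Delta/\|\Delta\|+\xi$. Here $\xi$ is standard Gaussian in $\Delta^\perp$, and $\chi\ge0$ is independent of it, with $\chi^2\sim\chi^2_{m-d+2}$.

Write $\cos\theta_0=\|r\|/\|\Delta\|$ and project the new direction onto $\mathcal K^\perp$. The next residual $r'$ satisfies
$$\frac{\|r'\|^2}{\|r\|^2}=\frac{U}{U+(\chi\cos\theta_0+\zeta\sin\theta_0)^2},$$
where $U\sim\chi^2_{d-t}$, $\zeta\sim\mathcal N(0,1)$ and $\chi$ are independent.

In polar coordinates $(\chi,\zeta)=\varrho(\cos\theta,\sin\theta)$, the squared term is $\varrho^2\cos^2(\theta-\theta_0)$. The angle $\theta$ is independent of $\varrho$, with density proportional to $|\cos\theta|^{m-d+1}$ on $\mathbb R/\pi\mathbb Z$. Among arcs of a given length, the one centered at $0$ has the largest mass. Hence the squared term is stochastically largest when $\theta_0=0$.

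The case $\theta_0=0$ means that $x_{t-1}$ minimizes $f$ over $\mathcal K$. The ratio is then a beta variable with mean $(d-t)/(m+2-t)$. Multiplying over $t$ proves both claims. ∎

## 7 Proof of Technical Results

Fix $t\le d/2$. Throughout this section, $\mathbb E$ denotes expectation under $\mathbb P$ given $\mathcal F_t$. We write
$$M=M_t,\qquad \delta=d/M,\qquad \eta=\eta_t,\qquad p=d-t+1 .$$
We define $\Pi,z,D$ as in Algorithm 1 with $k=t-1$, which makes sense for any method. These quantities are constant on the slice, and so is $\mathcal U=\operatorname{range}\Pi$. We put
$$\tilde y=\Theta y,\qquad \widetilde W=\Theta^{-\top}W\Theta^{-1},\qquad P=\Theta\Pi\Theta^{-1}.$$
The matrix $P$ is an orthogonal projector of rank $p$.

### 7.1 Integration by parts on a slice

The directions tangent to the slice are $\Theta^\top F\Theta$, with $F=PFP$ symmetric. We write $\partial_F$ for the derivative in such a direction. Sums over $F$ run over a Frobenius-orthonormal basis of these matrices, so that
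$$\sum_FF_{ij}F_{kl}=\tfrac12(P_{ik}P_{jl}+P_{il}P_{jk}).$$
Let $y\in\mathcal U$ and $a\in\mathbb R^d$. Let $G$ be any matrix, and let $\Gamma$ have entries in $[-1,1]$. Then
$$2\sum_F\langle F\tilde y,GFa\rangle=\operatorname{tr}(PG)\langle\tilde y,a\rangle+\langle G\tilde y,Pa\rangle, \tag{3}$$
$$2\sum_F\langle F\tilde y,(F\circ\Gamma)a\rangle=\sum_{i,j}\Gamma_{ij}(P_{ii}\tilde y_j+P_{ij}\tilde y_i)a_j=\sum_{i,j}\Gamma_{ij}\tilde y_ja_j+O(t\|\tilde y\|\|a\|), \tag{4}$$
$$\Big|\sum_F\langle F\tilde y,G(F\circ\Gamma)a\rangle\Big|\le d\,\|G\|\,\|\tilde y\|\,\|a\| . \tag{5}$$
The error term in (4) follows from $\operatorname{tr}(I-P)=\|I-P\|_{\mathrm F}^2=t-1$. For (5), apply Cauchy–Schwarz and extend the sums to a basis of all symmetric matrices, for which $\sum_F\|(F\circ\Gamma)a\|^2\le\frac{d+1}2\|a\|^2$.

For a vector-valued function $\varphi$ of $H$, define
$$\nabla_F\varphi=\Theta^{-\top}\partial_F(\Theta^\top\varphi).$$
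We have $\partial_F\Theta=F_+\Theta$, where $F_+$ is the upper triangular part of $F$ with its diagonal halved. Hence, for constant vectors $q,y$ and a constant diagonal matrix $w$,
$$\begin{aligned}
\nabla_F(\Theta^{-\top}q)&=0, &\qquad \nabla_F(P\varphi)&=P\nabla_F\varphi,\\
\nabla_F(w\tilde y)&=(F\circ w^\wedge)\tilde y, & \nabla_F(w\varphi)&=w\nabla_F\varphi+(F\circ w^-)\varphi,
\end{aligned} \tag{6}$$
where $w^\wedge_{ij}=w_{\min(i,j)}$ and $w^-_{ij}=(w_j-w_i)\mathbf 1_{i>j}$.

For a constant $y\in\mathcal U$, define
$$s_y=P(\widetilde W-D)\tilde y,\qquad N_y=y^\top Wy .$$

**Lemma 3.** *Let $\varphi$ be smooth. Suppose that $\varphi$ and its first derivatives are bounded by a polynomial in $\|H\|$ and $\|H^{-1}\|$ of universally bounded degree. Then*
$$\mathbb E\langle\varphi,s_y\rangle=\mathbb E\Big[(p+1)\langle\varphi,\tilde y\rangle-2\sum_F\langle F\tilde y,\nabla_F\varphi\rangle\Big].$$

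*Proof.* Put $\beta=\Theta^\top P\varphi$ and $\Xi=Hy\beta^\top+\beta y^\top H$. Then $\Xi V=0$, so $\Xi$ is a vector field tangent to the slice. By (3), its divergence is
$$\sum_F\big\langle F,\Theta^{-\top}(\partial_F\Xi)\Theta^{-1}\big\rangle=(p+1)\langle\varphi,\tilde y\rangle+2\sum_F\langle F\tilde y,\nabla_F\varphi\rangle .$$

We have $\partial_F\log\Theta_{ii}=F_{ii}/2$ and $(M+2d+2)I-2K=D+2(p+1)I$. So the derivative $\partial_F$ of the logarithm of (2) is
$$\tfrac12\operatorname{tr}F\big(\widetilde W-D-2(p+1)I\big).$$
Along $\Xi$, it equals $\langle\varphi,s_y\rangle-2(p+1)\langle\varphi,\tilde y\rangle$. The divergence and this logarithmic derivative sum to a function of mean zero, which is the claim.

To justify the integration by parts, note that $\Theta_{ii}^{-2}\le\|H^{-1}\|$. The density (2) is therefore at most a multiple of $(\det H)^{-M/2}e^{-\gamma\|H^{-1}\|}$, for some $\gamma>0$ depending on $W$. On the slice, $\det H$ is proportional to the determinant of the form $H$ restricted to $\mathcal U$. So the density is dominated by a multiple of an inverse Wishart density on $\mathcal U$. Since $M\ge C_0d$, all the moments needed are finite. The product of $\Xi$ and the density, extended by zero outside the positive definite cone, is thus $C^1$ and integrable, with integrable derivatives. Its divergence integrates to zero. ∎

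Every function $\varphi$ used below satisfies the growth condition.

**Lemma 4.** *Let $y,v\in\mathcal U$ and $q\in\mathbb R^d$ be constant. Let $w$ be a constant diagonal matrix with $\|w\|\le1$.*

*(a) $\mathbb E\langle\Theta^{-\top}q,s_y\rangle=(p+1)q^\top y$ and $\mathbb E\langle\tilde v,s_y\rangle=0$.*

*(b) $\mathbb E\|\tilde y\|^2=(1+O(\delta))N_y/M$.*

*(c) $\mathbb E\langle w\tilde y,s_y\rangle=\mathbb E\sum_j\tilde y_j^2\sum_{i<j}(w_j-w_i)+O(tN_y/M)$. In particular, it is $O(\delta N_y)$.*

*(d) $\mathbb E\|s_y\|^2=(p+1)N_y+2\mathbb E\langle K\tilde y,s_y\rangle=O(dN_y)$, and $\mathbb E\|P(\widetilde W-MI)\tilde y\|^2=O(dN_y)$.*

*(e) $\mathbb E\langle ws_y,s_y\rangle=N_y\big(\operatorname{tr}w+O(t+\delta d)\big)$.*

*Proof.* (a) Apply Lemma 3 with (6) and (3).

(b) Taking $v=y$ in (a) gives $N_y=\mathbb E\langle\tilde y,D\tilde y\rangle$, and $\|D-MI\|=O(d)$.

(c) Apply Lemma 3 to $\varphi=w\tilde y$, and use (4) with the identity
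$$dw_j-\sum_iw_{\min(i,j)}=\sum_{i<j}(w_j-w_i).$$

(d) Write
$$s_y=\Theta^{-\top}(\Pi^\top Wy)-(M+2k)\tilde y+2PK\tilde y,$$
and apply (a) and (c). The second bound follows from $P(\widetilde W-MI)\tilde y=s_y+P(D-MI)\tilde y$.

(e) By (6),
$$\nabla_F(ws_y)=-MwF\tilde y+wP\big(F\circ(MI-D)^\wedge\big)\tilde y+(F\circ w^-)s_y .$$
We insert this into Lemma 3 and bound each contribution.

- The term $(p+1)\mathbb E\langle w\tilde y,s_y\rangle$ is $O(\delta dN_y)$, by (c).
- The first summand contributes $N_y(\operatorname{tr}w+O(t+\delta d))$, by (3) and (b).
- The second contributes $O(d^2N_y/M)=O(\delta dN_y)$, by (5) and (b).
- By (4), the third contributes $\mathbb E\langle w'\tilde y,s_y\rangle+O(t\,\mathbb E\|\tilde y\|\|s_y\|)$, where $w'$ is a constant diagonal matrix of norm $O(d)$. By (b)–(d), this is $O((\delta d+t)N_y)$. ∎

### 7.2 Proof of Lemma 2

We prove the inequalities conditionally on $\mathcal F_t$; taking expectations then gives the lemma. Write $r=r_{t-1}$, $r'=r_t$ and $\delta'=\delta_{t+1}\le\delta$. With $q=\Pi^\top g$, we have
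$$r=\Theta(x^*-z)=\Theta^{-\top}q .$$
We may assume $q\ne0$. Let $u\in\mathcal U$ solve $\Pi^\top Wu=q$, and put
$$N=N_u=\langle r,\tilde u\rangle,\qquad s=s_u=r-PD\tilde u,\qquad L=(p+1)N-2\,\mathbb E\langle K\tilde u,s\rangle .$$
By Lemma 4(c), $L=(p+1)N+O(\delta dN)\asymp dN$.

**Step 1: the value of $L$.** We have
$$r-M\tilde u=P(\widetilde W-MI)\tilde u=s+P(D-MI)\tilde u .$$
For diagonal $w$ with $\|w\|\le1$, Lemma 4 therefore gives
$$\mathbb E\|r-M\tilde u\|^2=O(dN),\qquad \mathbb E\langle w\tilde u,r-M\tilde u\rangle=O(\delta N).$$
Write $[w]=M\,\mathbb E\langle\tilde u,w\tilde u\rangle/N$, so that $[I]=1+O(\delta)$. Then
$$\mathbb E\langle r,w\tilde u\rangle=N([w]+O(\delta)),\qquad \mathbb E\langle r,wr\rangle=MN([w]+O(\delta)). \tag{7}$$

Lemma 4(a) gives $\mathbb E\langle r,s\rangle=(p+1)N$. Since $p+1+2k=d+t$ and $\|K-dJ\|=1$, we obtain
$$\mathbb E\|r\|^2=(p+1)N+\mathbb E\langle r,D\tilde u\rangle=MN\big(1+\delta-2\delta[J]+O(\eta)\big).$$
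Applying (7) with $\omega=I-2J+J^2$ yields
$$\mathbb E\langle r,(I-\delta\omega)r\rangle=MN\big(1-\delta[J^2]+O(\eta)\big).$$

Next, $2\sum_{i<j}(K_{jj}-K_{ii})=j^2+O(d)$. So Lemma 4(c) gives
$$2\,\mathbb E\langle K\tilde u,s\rangle=dN\big(\delta[J^2]+O(t/M)\big).$$
Since $p+1=d-t+2$ and $\delta t/d=t/M$, we conclude that
$$L=(d-t)N\big(1-\delta[J^2]+O(\eta)\big)=(1+O(\eta))\,\frac{d-t}M\,\mathbb E\langle r,(I-\delta\omega)r\rangle . \tag{8}$$

**Step 2: an exact decomposition of the error.** For every constant $v\in\mathcal U$, Lemma 4(a) gives $\mathbb E\langle r-\tilde v,s\rangle=(p+1)N$. Together with Lemma 4(d), this yields
$$\mathbb E\|r-\tilde v\|^2=L+\mathbb E\|r-\tilde v-s\|^2 . \tag{9}$$

Now take $v=\Pi x_t$. Then $r'=Gr$, where $G=I-\tilde v\tilde v^\top/\|\tilde v\|^2$. Differentiating
$$\Theta^\top r'=q-\frac{q^\top v}{v^\top Hv}\,Hv$$
gives $\nabla_Fr'=-GF(r-r')$. We have $\operatorname{tr}(PG)=p-1$ and $G(r-r')=0$, so Lemma 3 and (3) give
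$$\mathbb E\langle r',s-2\tilde u\rangle=(p-1)N . \tag{10}$$

This has two consequences. First, $|\mathbb E\langle r',\tilde u\rangle|\le\mathbb E\|r\|\|\tilde u\|=O(N)$. Arguing as for (9), we get
$$\mathbb E\|r'\|^2=L+Z+O(N),\qquad Z:=\mathbb E\|r'-s\|^2 . \tag{11}$$
Second, Cauchy–Schwarz in (10) and $p-1\ge d/2$ give
$$\mathbb E\|r'\|^2\ge c\,dN . \tag{12}$$

**Step 3: the lower bound.** We have $\operatorname{tr}\omega=d/3+O(1)$, which is the source of the constant $1/3$. By Lemma 4(e),
$$\mathbb E\langle s,\omega s\rangle=L/3+O((t+\delta d)N).$$
Moreover,
$$\delta'\,\big|\mathbb E\langle r',\omega r'\rangle-\mathbb E\langle s,\omega s\rangle\big|\le\delta\big(C\sqrt{dNZ}+Z\big)\le Z/2+O(\delta^2dN).$$
Combining these with (11), we find
$$\Big|\mathbb E\langle r',(I-\delta'\omega)r'\rangle-(1-\delta'/3)L-Z\Big|\le Z/2+C\eta\,dN . \tag{13}$$

Consider the ratio
$$\frac{\mathbb E\langle r',(I-\delta'\omega)r'\rangle}{\frac{d-t}M(1-\delta'/3)\,\mathbb E\langle r,(I-\delta\omega)r\rangle}.$$
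Its denominator is of order $dN$. Since $Z\ge0$, (8) and (13) show that the ratio is at least $1-C\eta$. By (12), it is also at least a positive universal constant. It is therefore at least $e^{-C\eta}$, after increasing $C$.

**Step 4: the upper bound.** For Algorithm 1 we have $\widehat Hu=q/M$. Hence $x_t=z+v$ with $v=\Pi R^{-1}DRu$, and
$$r-\tilde v-s=P\Theta\,(\Theta^{-1}D\Theta-R^{-1}DR)\,u .$$
Let $I_j$ be the projector onto the first $j$ coordinates. We can write $D=D_{dd}I+\sum_{j<d}c_jI_j$, with $c_j\ge0$ and $\sum_jc_j=2d$. Put $y_j=u-R^{-1}I_jRu$, which is constant on the slice. The vector $R^{-1}I_jRu$ is supported on the first $j$ coordinates, so it is fixed by $\Theta^{-1}I_j\Theta$. Therefore
$$r-\tilde v-s=P\sum_{j<d}c_j\,I_j\Theta y_j .$$

The first $j$ coordinates of $\widehat Hy_j=R^\top(I-I_j)Ru$ vanish, so $I_j\Theta^{-\top}\widehat Hy_j=0$. Also, $H-\widehat H=\Pi^\top(H-W/M)\Pi$. With $y=\Pi y_j$, it follows that
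$$\|I_j\Theta y_j\|\le\|\Theta^{-\top}(H-\widehat H)y_j\|=M^{-1}\|P(\widetilde W-MI)\tilde y\| .$$
Furthermore,
$$N_y\le M\,y_j^\top\widehat Hy_j\le M\,u^\top\widehat Hu=N .$$
Lemma 4(d) now gives $\mathbb E\|I_j\Theta y_j\|^2=O(dN/M^2)$. By Minkowski's inequality,
$$\mathbb E\|r-\tilde v-s\|^2=O(\delta^2dN).$$

Substituting this into (9), we obtain
$$\mathbb E\|\Theta(x_t-x^*)\|^2=L+O(\delta^2dN).$$
With (8), this proves the last claim of the lemma. Finally, $\|r'\|\le\|r-\tilde v\|$, so (11) gives $Z=O(\eta dN)$. The reverse inequality for $\Phi_t$ then follows from (13) and (8). ∎
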